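# THE RANGE OF VALIDITY OF THE RELATIVE AUBIN CRITERION IS $\Pi^1_2$-COMPLETE IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aubin criterion deduces Lipschitz stability of a set-valued mapping from a bound on its graphical derivatives. Shi and Chao extended it to stability relative to certain nonconvex sets, as a step towards determining all constraint sets on which it is valid. We prove that, for $n\ge3$, the compact subsets of $\mathbb R^n$ on which it is valid form a $\Pi^1_2$-complete family. The same holds for validity at one prescribed point. Hence no Borel, analytic, coanalytic or even $\Sigma^1_2$ condition on the constraint set is necessary and sufficient. For $n\ge4$ this remains true among $(1+\varepsilon)$-bi-Lipschitz images of a three-dimensional cube. Among these sets, no $\Sigma^1_2$ condition even separates those on which the derivative gives the exact Lipschitz modulus from those carrying an unstable mapping whose derivative bound is zero. For bi-Lipschitz arcs we give a necessary and sufficient geometric condition, and we deduce that the family is not analytic in the plane.

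**Keywords.** Relative Aubin property; Aubin criterion; Graphical derivative; Tangent cone; Mean value inequality; Projective hierarchy.

## 1. INTRODUCTION

Let $S(x)$ be the solution set of an optimization problem or a generalized equation with parameter $x$. The usual notion of Lipschitz dependence on $x$ is the Aubin property [2]. It is characterized by coderivatives through the Mordukhovich criterion [4], and by graphical derivatives through the Aubin criterion [5, 6]. When the parameter is confined to a set $\Omega$, such as the set where the problem is solvable, one needs the Aubin property *relative to* $\Omega$ [3, Definition 9.36]. Coderivative criteria for this property have been developed for convex sets [7, 9, 10] and smooth manifolds [8].

Shi and Chao [1] approached relative stability through the graphical derivative. They compared the relative Lipschitz modulus $\operatorname{lip}_\Omega S(\bar x;\bar y)$ with

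$$c_\Omega S(\bar x;\bar y):=\limsup_{(x,y)\xrightarrow{\operatorname{gph}S|_\Omega}(\bar x,\bar y)}\big|DS|_\Omega(x;y)\big|^-_{T_\Omega(x)}.\tag{1.1}$$

The *relative Aubin criterion* is the implication

$$c_\Omega S(\bar x;\bar y)<\infty\ \Longrightarrow\ \operatorname{lip}_\Omega S(\bar x;\bar y)<\infty.\tag{1.2}$$

Its converse always holds. They proved (1.2) for paratingentially Lipschitzian sets, and proved equality of the two quantities for a subclass containing the prox-regular sets. They also showed that (1.2) fails on a cusp. The goal they point to is the "precise demarcation" of the constraint sets on which such criteria hold.

The main contribution of this paper concerns that problem for (1.2). The statement "(1.2) holds for all $S$" has the logical form "for every mapping there is a point such that…". This places it in the class $\Pi^1_2$ of the projective hierarchy. We prove that this form cannot be simplified: *for $n\ge3$, the compact sets $\Omega\subset\mathbb R^n$ on which the criterion holds form a $\Pi^1_2$-complete family* (Theorem 5.2). This is so whether validity is required everywhere or at one given point.

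To see what this excludes, consider conditions that require a Borel relation between all points, tangent vectors, normal vectors or curves of $\Omega$. They are coanalytic. Convexity, prox-regularity and the paratingential Lipschitz condition are of this kind. Conditions asserting the existence of a parametrization, metric or decomposition with a coanalytic property are $\Sigma^1_2$. None of these conditions, and no countable union or intersection of them, characterizes the validity of (1.2). The theorem does not exclude reformulations with the same $\forall\exists$ complexity as the definition.

The cause is not a discrepancy between intrinsic and Euclidean distance, as it is for the cusp. All our sets are quasiconvex. For $n\ge4$ they are almost isometric images of a three-dimensional cube, and each falls into one of two extreme cases (Theorem 5.1). Either $\operatorname{lip}_\Omega S=c_\Omega S$ for all mappings with locally closed graph, or some unstable mapping has $c_\Omega S=0$ everywhere. No $\Sigma^1_2$ condition distinguishes these cases.

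The second contribution is the geometric construction behind this result. It is an almost isometric image of a square in $\mathbb R^3$ containing continuum many disjoint Cantor sets, each of which has the same tangent cone as the surface at every one of its points (Proposition 4.1).

The third contribution is a complete geometric characterization for bi-Lipschitz arcs (Theorem 3.1). It implies that the planar family is not analytic (Theorem 5.3). We do not determine its exact complexity. Finally, for $n\ge4$ we transfer the main obstruction to the global mean value inequality, which [1] studies on convex sets (Theorem 6.1).

The closest precedent known to us is Woodin's theorem that the continuous functions on $[0,1]$ satisfying the conclusion of the mean value theorem on every subinterval form a $\Pi^1_2$ set that is not $\Sigma^1_2$ [11, Section 37]. That result classifies functions on a fixed interval, whereas ours classifies domains. Other examples from analysis at this level appear in [12]. We use several classical ideas: bump functions indexed by trees go back to Mazurkiewicz [13], slow logarithmic twists to John [14], and scalarization by distance functions to Rockafellar [16]. Our penalization arguments are of the kind used for Dini derivatives and flow invariance in [17]. For the behavior of tangent directions under bi-Lipschitz maps, see [15].

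Section 2 collects preliminaries. Section 3 gives tests for the criterion and treats arcs. Section 4 contains the geometric constructions, and Section 5 proves the complexity theorems. Section 6 concerns the global criterion, and Section 7 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed ball. The nonempty compact subsets of $\mathbb R^n$, with the Hausdorff distance $d_H$, form the Polish space $\mathcal K(\mathbb R^n)$. A map is $\lambda$-bi-Lipschitz if it and its inverse are $\lambda$-Lipschitz. An *$\varepsilon$-cube* is the image of $[0,1]^3\times\{0\}$ under a $(1+\varepsilon)$-bi-Lipschitz homeomorphism of $\mathbb R^n$. A set is *quasiconvex* if, for some $\lambda$, any two of its points $a,b$ are joined within it by a curve of length at most $\lambda|a-b|$.

## 2. PRELIMINARIES

**Definition 2.1** (Tangent Cone and Relative Inner Norm). The tangent cone $T_\Omega(x)$ consists of all limits of $(x_i-x)/t_i$ with $x_i\in\Omega$ and $t_i\downarrow0$. For $S:\mathbb R^n\rightrightarrows\mathbb R^m$, let $G=\operatorname{gph}S|_\Omega:=\operatorname{gph}S\cap(\Omega\times\mathbb R^m)$. The relative inner norm of the graphical derivative at $(x,y)\in G$ is

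$$\big|DS|_\Omega(x;y)\big|^-_{T_\Omega(x)}:=\sup_{u\in T_\Omega(x),\,|u|\le1}\ \inf\{|v|:(u,v)\in T_G(x,y)\}.$$

The upper limit in (1.1) includes the point $(\bar x,\bar y)$ itself.

**Definition 2.2** (Relative Aubin Property). Let $G$ be locally closed at $(\bar x,\bar y)\in G$. The modulus $\operatorname{lip}_\Omega S(\bar x;\bar y)$ is the infimum of all $l\ge0$ for which there are neighborhoods $V$ of $\bar x$ and $W$ of $\bar y$ with

$$S(x')\cap W\subset S(x)+B(0,l|x-x'|)\qquad(x,x'\in\Omega\cap V).$$

The relative Aubin property means that this modulus is finite.

**Theorem 2.1** (Lower Bound, [1, Theorem 3.1]). *In the setting of Definition 2.2, $c_\Omega S(\bar x;\bar y)\le\operatorname{lip}_\Omega S(\bar x;\bar y)$.*

**Definition 2.3** (Projective Classes). A subset of a Polish space is $\Sigma^1_1$, or analytic, if it is the projection of a Borel set along a Polish space. Complements of such sets are $\Pi^1_1$, or coanalytic. Projections of $\Pi^1_1$ sets are $\Sigma^1_2$, and their complements are $\Pi^1_2$. A $\Pi^1_2$ set is *complete* if every $\Pi^1_2$ subset of $2^{\mathbb N}$ is its preimage under a continuous map.

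**Theorem 2.2** (Standard Facts, [11, Sections 14, 25, 27, 37]).

(i) *These four classes contain the Borel sets and are closed under continuous preimages, countable unions and countable intersections. The $\Pi$ classes are closed under universal quantification over Polish spaces. Moreover, $\Sigma^1_1\cup\Pi^1_1\subset\Sigma^1_2\cap\Pi^1_2$.*

(ii) *Some $\Pi^1_2$ subset of $2^{\mathbb N}$ is not $\Sigma^1_2$.*

(iii) *For analytic $D\subset2^{\mathbb N}\times2^{\mathbb N}$ there are trees $\mathcal T(z,\alpha)\subset\mathbb N^{<\mathbb N}$ such that $(z,\alpha)\in D$ exactly when $\mathcal T(z,\alpha)$ has an infinite branch. Whether $\sigma\in\mathcal T(z,\alpha)$ depends only on the first $|\sigma|$ digits of $z$ and $\alpha$, where $|\sigma|$ is the length of $\sigma$.*

(iv) *The set of trees on $\mathbb N$ with no infinite branch is not analytic.*

## 3. TESTS FOR THE RELATIVE AUBIN CRITERION

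### 3.1. Definition.

From now on $\Omega$ is compact.

**Definition 3.1** (Validity of the Criterion). The criterion *holds at* $\bar x\in\Omega$ if (1.2) is true for all $m$, all $S:\mathbb R^n\rightrightarrows\mathbb R^m$, and all $\bar y\in S(\bar x)$ such that $\operatorname{gph}S|_\Omega$ is locally closed at $(\bar x,\bar y)$. It holds *exactly* at $\bar x$ if $\operatorname{lip}_\Omega S(\bar x;\bar y)=c_\Omega S(\bar x;\bar y)$ for all such data. We consider three subsets of $\mathcal K(\mathbb R^n)$:

- $\mathcal A_n$, the sets on which the criterion holds at every point;
- $\mathcal A_n^0$, the sets containing $0$ on which it holds at $0$;
- $\mathcal E_n$, the sets on which it holds exactly at every point.

### 3.2. Necessary Condition.

**Definition 3.2** (Trap). A *trap* in $\Omega$ is a compact set $K\subset\Omega$ that is not open in $\Omega$ and satisfies $T_K(x)=T_\Omega(x)$ for all $x\in K$. Its *edge* is the nonempty set $K\cap\operatorname{cl}(\Omega\setminus K)$.

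**Lemma 3.1** (Traps Destroy the Criterion). *Suppose that $x_i\to\bar x$, where $x_i$ lies in the edge of a trap $K_i$. Then there is a mapping $S:\Omega\rightrightarrows\mathbb R$ with compact graph and nonempty values whose relative inner norms all vanish, and for which $\operatorname{lip}_\Omega S(\bar x;0)=\infty$. In particular, no member of $\mathcal A_n$ contains a trap.*

*Proof.* Let $S$ have the compact graph $G=(\Omega\times\{0\})\cup\bigcup_{i\ge1}(K_i\times\{1/i\})$. For $(x,y)\in G$ and $u\in T_\Omega(x)$ we have $(u,0)\in T_G(x,y)$, so the inner norms vanish. The points $(x_i,1/i)\in G$ tend to $(\bar x,0)$. Arbitrarily near $x_i$ there are points $x\in\Omega\setminus K_i$, and they satisfy $d(1/i,S(x))\ge\frac1i-\frac1{i+1}$. Hence the Aubin property fails. ∎

### 3.3. Sufficient Condition.

**Definition 3.3** (Admissible Functions). Let $U$ be open. A bounded lower semicontinuous function $f:\Omega\cap U\to\mathbb R$ is *$L$-admissible* if, for all $x\in\Omega\cap U$ and $u\in T_\Omega(x)$, there are $x_i\in\Omega\cap U$ and $t_i\downarrow0$ with

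$$\frac{x_i-x}{t_i}\to u,\qquad\limsup_{i\to\infty}\frac{f(x_i)-f(x)}{t_i}\le L|u|.$$

We call such a sequence a *witness* for $u$. We say that $\Omega$ has *property $(\mathrm L_\lambda)$ at $\bar x$* if every open $U\ni\bar x$ contains a neighborhood $V$ of $\bar x$ such that all $1$-admissible functions on $\Omega\cap U$ are $\lambda$-Lipschitz on $\Omega\cap V$.

**Lemma 3.2** (Scalarization). *If $(\mathrm L_\lambda)$ holds at $\bar x$ for some $\lambda$, then the criterion holds at $\bar x$. If $(\mathrm L_\lambda)$ holds there for every $\lambda>1$, then the criterion holds exactly at $\bar x$.*

*Proof.* Let $c_\Omega S(\bar x;\bar y)<c<\infty$. Choose an open $U\ni\bar x$ and $r>0$ such that $\operatorname{gph}S|_\Omega\cap(\operatorname{cl}U\times B(\bar y,2r))$ is compact and the inner norms on it are less than $c$. For $y_0\in B(\bar y,r)$ put

$$f(x)=\min\{d(y_0,S(x)),r\}.$$

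By compactness, $f$ is lower semicontinuous on $\Omega\cap U$, and the distance is attained whenever it is less than $r$.

The function $f$ is $c$-admissible. If $f(x)=r$, every sequence defining a tangent vector is a witness. Otherwise let $y\in S(x)$ be nearest to $y_0$. For $u\in T_\Omega(x)$ there are graph points $(x_i,y_i)$ and $t_i\downarrow0$ with $(x_i-x,y_i-y)/t_i\to(u,v)$ and $|v|\le c|u|$. They give a witness because $f(x_i)\le f(x)+|y_i-y|$.

Thus $f$ is $\lambda c$-Lipschitz on $\Omega\cap V$, where $V$ does not depend on $y_0$. Shrink $V$ so that $\lambda c\operatorname{diam}V<r$. If $x,x'\in\Omega\cap V$ and $y_0\in S(x')\cap B(\bar y,r)$, then $f(x)\le\lambda c|x-x'|<r$. Hence $\operatorname{lip}_\Omega S(\bar x;\bar y)\le\lambda c$. Together with Theorem 2.1, this proves both assertions. ∎

**Definition 3.4** (Ordinary Points). A *box* is a product $\prod_i[a_i,b_i]$ with $a_i\le0\le b_i$; degenerate factors are allowed. A point $p\in\Omega$ is *ordinary* if there are a finite union $E$ of boxes and a $C^1$ diffeomorphism $\kappa$, defined on an open set $O\ni0$, with $\kappa(0)=p$ and $\kappa(E\cap O)=\Omega\cap\kappa(O)$. The point is *smooth* if $E$ can be taken to be a single box.

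**Lemma 3.3** (Behavior at Ordinary Points). *Let $f$ be $1$-admissible on $\Omega\cap U$. If a rectifiable curve $\gamma$ from $a$ to $b$ consists of ordinary points of $\Omega$ in $U$, then $|f(a)-f(b)|\le\operatorname{length}\gamma$. Moreover, $(\mathrm L_\lambda)$ holds at an ordinary point for some $\lambda$, and at a smooth point for every $\lambda>1$.*

*Proof.* We first show that $f$ is Lipschitz near each ordinary point in $U$. After shrinking $O$, the function $\tilde f=f\circ\kappa$ is $L$-admissible on $E\cap O$, where $L=\sup_O\|D\kappa\|$. Choose $\rho>0$ with $\{\|x\|_1\le2\rho\}\subset O$, and choose $L'>L$ with $\rho L'>\sup\tilde f-\inf\tilde f$. For $b\in E$ with $\|b\|_1\le\rho$, let $x$ minimize $\tilde f+L'\|\cdot-b\|_1$ on $E\cap\{\|\cdot\|_1\le2\rho\}$. Comparison with $b$ gives $\|x\|_1<2\rho$.

Suppose $x\ne b$. Then there is an index $j$ with $x_j\ne b_j$ and $u=\operatorname{sgn}(b_j-x_j)e_j\in T_E(x)$. Indeed, any $j$ with $(b_j-x_j)x_j<0$ will do. If there is none, $x$ lies in every box containing $b$, and any $j$ with $x_j\ne b_j$ will do. Along a witness for $u$, the objective changes by at most $(L-L'+o(1))t_i<0$, a contradiction. So $x=b$. It follows that $\tilde f$ is Lipschitz on $E\cap\{\|\cdot\|_1\le\rho\}$, a set that does not depend on $f$.

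Now let $\gamma$ be a curve, parametrized by arclength, near each point of which $f$ is Lipschitz. Then $f\circ\gamma$ is Lipschitz. At almost every $t$, both $\gamma$ and $f\circ\gamma$ are differentiable. A witness for $\gamma'(t)$ satisfies $|x_i-\gamma(t+t_i)|=o(t_i)$, so $(f\circ\gamma)'(t)\le1$. Integrating, and reversing the curve, proves the length estimate.

Finally, points $a,b\in E$ are joined in $E$ by the broken line through the coordinatewise median of $0,a,b$. Its length is at most $\|a-b\|_1$. Applying the length estimate to its image gives $(\mathrm L_\lambda)$ for some $\lambda$. If $E$ is a box, use $\kappa([a,b])$ instead. Its length is $(1+o(1))|\kappa(a)-\kappa(b)|$ as $a,b\to0$. ∎

### 3.4. Complete Characterization for Arcs.

**Theorem 3.1** (Criterion on Bi-Lipschitz Arcs). *Let $\gamma:[0,1]\to\mathbb R^n$ be bi-Lipschitz, and put $T^-(t)=T_{\gamma([0,t])}(\gamma(t))$ and $T^+(t)=T_{\gamma([t,1])}(\gamma(t))$. Then $\gamma([0,1])\in\mathcal A_n$ if and only if, for every $t\in(0,1)$, neither of $T^-(t)$ and $T^+(t)$ contains the other.*

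*Proof.* If $T^+(t)\subset T^-(t)$, then $\gamma([0,t])$ is a trap. The other inclusion is symmetric. Lemma 3.1 gives necessity.

For sufficiency, let $\ell$ exceed the Lipschitz constant of $\gamma$. Let $f$ be $1$-admissible on a relatively open set containing $\gamma([a,b])$, and let $t$ minimize $f(\gamma(t))-\ell t$ on $[a,b]$. If $t<b$, choose a unit vector $u\in T^+(t)\setminus T^-(t)$; one exists also when $t=0$. A witness for $u$ has the form $\gamma(s_i)$ with $s_i\to t$ and, eventually, $s_i>t$. For large $i$,

$$f(\gamma(s_i))-f(\gamma(t))\le(1+o(1))|\gamma(s_i)-\gamma(t)|<\ell(s_i-t),$$

which contradicts minimality. So $t=b$ and $f(\gamma(b))\le f(\gamma(a))+\ell(b-a)$. By symmetry, $f\circ\gamma$ is $\ell$-Lipschitz on $[a,b]$. Since $\gamma^{-1}$ is Lipschitz, Lemma 3.2 applies. ∎

**Example 3.1.** The double spiral $t\mapsto te^{i\log|t|}$, $|t|\le1$, is a bi-Lipschitz arc. Both one-sided cones at $0$ are the whole plane, so the criterion fails on it.

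## 4. CANTOR SETS WITH THE AMBIENT TANGENT CONES

### 4.1. Definition.

Fix $\varepsilon\in(0,1)$. For $k\ge1$ put $\varepsilon_k=\varepsilon/(100k)$ and $\theta_k=e^{-1/\varepsilon_k}$.

**Definition 4.1** (Ball System). Consider a finitely branching rooted tree whose nonroot nodes are colored $0$ or $1$, so that every node has children of both colors. A *ball system* in $\mathbb R^d$ assigns to each node $w$ of level $k\ge1$ a ball $B_w=B(c_w,R_k)$ and a unit vector $\nu_w$, subject to two conditions.

- **(B1)** The balls of the children of $w$ lie in $B(c_w,\theta_k^2R_k)$.
- **(B2)** $0<R_k\le\varepsilon_k/k$, and the centers of distinct nodes of level $k$ are at least $R_k/\theta_k^2$ apart.

We put

$$A_w=\{x:\theta_kR_k\le|x-c_w|\le R_k\},\qquad B_w^+=B(c_w,R_k/\theta_k),\qquad C=\bigcap_{k\ge1}\ \bigcup_{w\text{ of level }k}B_w.$$

The annuli $A_w$ are pairwise disjoint and miss $C$. Each $x\in C$ determines a branch $(w_k)$ with $x\in B_{w_k}$, and hence a sequence of colors. For $\alpha\in2^{\mathbb N}$, let $C_\alpha$ be the nonempty compact set of points with color sequence $\alpha$.

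**Definition 4.2** (Scaffold). A *scaffold* is a compact set $\Gamma\subset\mathbb R^d$, $d\ge2$, with a ball system such that:

- **(S1)** $\Gamma\cap A_w=(c_w+\nu_w^\perp)\cap A_w$ for all $w$;
- **(S2)** $T_{C_\alpha}(x)=T_\Gamma(x)$ for all $\alpha$ and all $x\in C_\alpha$;
- **(S3)** $\Gamma\setminus C$ is quasiconvex and consists of ordinary points.

The scaffold is *flat* if all points of $\Gamma\setminus C$ are smooth and the following holds. For each $x\in C$ and $\lambda>1$, all $a,b\in\Gamma\setminus C$ sufficiently near $x$ are joined in $\Gamma\setminus C$ by a curve of length at most $\lambda|a-b|$.

By (S1), $C\subset\Gamma$ and $\Gamma\setminus C$ is dense in $\Gamma$.

Two observations will be used to check (S2). Let $x\in C_\alpha$ have branch $(w_k)$, and write $c_k=c_{w_k}$ and $\nu_k=\nu_{w_k}$.

- **(O1)** Since $|x-c_{k+1}|\le\theta_{k+1}^2R_{k+1}$, each unit vector in $T_\Gamma(x)$ is a limit of directions of vectors $y-c_{k+1}$, where $y\in\Gamma\cap(B_{w_k}\setminus B_{w_{k+1}})$ and $k\to\infty$.
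- **(O2)** Let $v\ne w_{k+1}$ be a child of $w_k$, and let $y\in B_v^+$. By (B2), the directions of $y-x$ and $y-c_{k+1}$ are within $O(\theta_{k+1})$ of the direction of the *chord* $c_v-c_{k+1}$. Call the chord *matching* if $v$ has the color of $w_{k+1}$. In that case $B_v$ meets $C_\alpha$. So every limit of directions of matching chords, as $k\to\infty$, lies in $T_{C_\alpha}(x)$.

We also need an estimate for twists. Let $\operatorname{Rot}(\varphi)$ be rotation through the angle $\varphi$ in a fixed two-dimensional subspace of $\mathbb R^d$. A *twist* about $c$ is a map

$$(x,s)\mapsto\big(c+\operatorname{Rot}(\varphi(|x-c|,s))(x-c),\ s\big),\tag{4.1}$$

where $\varphi(t,s)$ is smooth and is constant for small $t$. If $t(|\partial_t\varphi|+|\partial_s\varphi|)\le\eta$, its derivative is within $\eta$ of an orthogonal matrix. The same holds for its inverse, which is the twist with angle $-\varphi$. When $\varphi$ does not depend on $s$, we regard (4.1) as a map of $\mathbb R^d$.

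### 4.2. An Almost Flat Surface.

**Proposition 4.1** (Flat Scaffold). *There is a flat scaffold $\Gamma=\Phi(Q)\subset\mathbb R^3$, where $Q=[-\frac12,\frac12]^2\times\{0\}$ and $\Phi$ is a $(1+2\varepsilon_1)$-bi-Lipschitz homeomorphism of $\mathbb R^3$.*

*Proof.* **The balls.** Give the root the center $0$ and the normal $e_3$, and put $r_0=1/8$. Suppose that level $k\ge0$ and the number $r_k$ have been defined. For $w$ of level $k$, let $H_w=c_w+\nu_w^\perp$. The centers of its children are the vertices $c_v=c_w+r_k\tau_v$, $|\tau_v|=1$, of a regular $(2k+6)$-gon in $H_w$, colored alternately. Their normals are tilted outwards:

$$\nu_v=(\cos\delta_k)\nu_w+(\sin\delta_k)\tau_v,\qquad\delta_k=\frac1{k+1}.\tag{4.2}$$

Choose $R_{k+1}$ so small that (B2) holds and the radii of all balls of level $k+1$ sum to at most $1/(k+1)$. Put $r_{k+1}=\theta_{k+1}^2R_{k+1}/5$. Adjacent vertices are at most $r_k$ apart. By (B2), the balls $B_v^+$ are therefore disjoint and lie in $B(c_w,2r_k)$. This gives (B1).

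**The map.** Let $\Theta_{k+1}$ be the identity outside the balls $B_v^+$ of level $k+1$. On $B_v^+$, let it be a twist about $c_v$ in the plane spanned by $\nu_w$ and $\tau_v$, with angle $\varphi(t)\in[0,\delta_k]$. The angle is $0$ near $\partial B_v^+$ and is $\delta_k$ on $B_v$, where the rotation takes $\nu_w$ to $\nu_v$. The logarithm of the ratio of the two radii is $1/\varepsilon_{k+1}$, so we can arrange $t|\varphi'(t)|\le2\varepsilon_{k+1}$.

If $D\Theta_i$ is not orthogonal at a point, then the image of that point lies outside all balls $B_v$ of level $i$. All later maps are the identity near it. Thus at most one factor in the chain rule for $\Theta_m\circ\dots\circ\Theta_{k+1}$ is not orthogonal, and this composition is $(1+2\varepsilon_{k+1})$-bi-Lipschitz. As $m\to\infty$, it converges uniformly to a homeomorphism $\Xi_k$ with the same constant. The map $\Xi_k$ preserves each $B_v^+$ of level $k+1$ and is the identity elsewhere.

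Put $\Phi_k=\Theta_k\circ\dots\circ\Theta_1$, $\Phi=\Xi_0=\Xi_k\circ\Phi_k$, and $\Gamma=\Phi(Q)$.

**Conditions (S1), (S3) and flatness.** By induction, for $w$ of level $k$ the map $\Phi_k^{-1}$ is an isometry on $B_w$, and $\Phi_k(Q)\cap B_w=H_w\cap B_w$. This gives (S1). Near a point outside $C$, $\Phi^{-1}$ agrees with some $\Phi_k^{-1}$. So all points of $\Gamma\setminus C$ are smooth.

By the choice of radii, the compact set $C'=\Phi^{-1}(C)$ has one-dimensional Hausdorff measure zero. Let $a,b\in Q\setminus C'$. The radial projection of $C'$ from $a$ is a null subset of the circle. Hence there are points $b'\in Q$ arbitrarily near $b$ such that $[a,b']\cup[b',b]$ misses $C'$. The images of these broken lines give (S3). They also give flatness, because $\Phi^{-1}$ is $(1+2\varepsilon_{k+1})$-bi-Lipschitz on each $B_w$ of level $k$.

**Condition (S2).** Let $x\in C_\alpha$, and let $u\in T_\Gamma(x)$ be a unit vector. Put $a_k=\langle u,\nu_k\rangle$ and $\tau_k=\tau_{w_{k+1}}$. A point $y$ as in (O1) is of one of three kinds:

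- it lies in $H_{w_k}$;
- it lies in $B_v^+$ for a child $v\ne w_{k+1}$ of $w_k$;
- it is obtained from a point of $H_{w_k}$ by a rotation about $c_{k+1}$ through an angle of at most $\delta_k$.

In each case $|\langle y-c_{k+1},\nu_k\rangle|=o(|y-c_{k+1}|)$. Hence

$$\liminf_{k\to\infty}|a_k|=0.\tag{4.3}$$

The directions of the matching chords at level $k$ are $O(1/k)$-dense among the unit vectors $u'\perp\nu_k$ with $\langle u',\tau_k\rangle\le0$. Suppose that $u\notin T_{C_\alpha}(x)$. By (O2), there is then an $\eta>0$ such that, for all large $k$,

$$|a_k|\le\eta\ \Longrightarrow\ \langle u,\tau_k\rangle\ge\eta.$$

By (4.2), $a_{k+1}-a_k=\delta_k\langle u,\tau_k\rangle+O(\delta_k^2)$. For large $k$ we thus have $|a_{k+1}-a_k|<\eta/2$, and $a_{k+1}\ge a_k+\eta\delta_k/2$ whenever $|a_k|\le\eta$.

By (4.3), the sequence visits $[-\eta,\eta]$ at some such large $k$. Since $\sum\delta_k=\infty$, it later exceeds $\eta$. After that it never falls below $\eta/2$. This contradicts (4.3), so $u\in T_{C_\alpha}(x)$. ∎

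### 4.3. A Planar Construction.

**Proposition 4.2** (Planar Scaffold). *There is a scaffold in $\mathbb R^2$.*

*Proof.* Give the root the center $0$ and the normal $e_2$, and put $r_0=1$. For $w$ of level $k\ge0$, let $\Lambda_w$ be the union of the *stem* $[c_w,c_w+r_k\nu_w]$ and the boundary of a regular $(2k+5)$-gon. The polygon has center $c_w+2r_k\nu_w$ and inradius $r_k$, and the stem ends at the midpoint of one side.

The centers of the children of $w$ are the midpoints of the other sides, colored alternately. Their vectors $\nu_v$ are the outer normals. Choose $R_{k+1}$ so small that (B2) holds and $B_v$ meets neither the stem nor any other side. Put $r_{k+1}=\theta_{k+1}^2R_{k+1}/5$.

The set $\Lambda_w$ and the balls of the children lie in $B(c_w,4r_k)$, which gives (B1). Define the *height* over $w$ by $\operatorname{ht}_w(a)=\langle a-c_w,\nu_w\rangle$. It is at least $r_k/2$ on the polygon and on the balls of the children. It follows that $C$ misses every $\Lambda_w$.

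Let $\Gamma=C\cup\bigcup_w\Lambda_w$. This set is compact and satisfies (S1). Near a point outside $C$, it is a segment, a corner or a T-junction, so the point is ordinary.

**Condition (S2).** Take $y$ as in (O1). If $y$ lies on the line $c_k+\nu_k^\perp$ or on the stem of $w_k$, then $\langle y-c_{k+1},\nu_k\rangle\le0$. If $y$ lies on the polygon, then $\langle y-c_{k+1},\nu_{k+1}\rangle\le0$. If $y$ lies in the ball of another child, the latter inequality holds up to $o(|y-c_{k+1}|)$. So every unit vector $u\in T_\Gamma(x)$ satisfies $\liminf_k\langle u,\nu_k\rangle\le0$.

The centers of each color lie on the incircle, with angular gaps $O(1/k)$. The directions of the matching chords are therefore $O(1/k)$-dense among the unit vectors $u'$ with $\langle u',\nu_{k+1}\rangle\le0$. By (O2), $u\in T_{C_\alpha}(x)$.

**Quasiconvexity.** Let $G_w$ be the union of the sets $\Lambda_v$ over $w$ and its descendants. Each $a\in G_w$ is joined to $c_w$ in $G_w$ by a path of length at most $40\operatorname{ht}_w(a)$. This is clear on the stem. Elsewhere the height is at least $r_k/2$, and there is a path of length at most $\sum_{i\ge k}10r_i\le20r_k$.

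Given distinct $a,b\in\Gamma\setminus C$, take the deepest $w$ with $a,b\in G_w$, and let $k$ be its level. If $a\notin\Lambda_w$, then $a\in G_v$ for a child $v$, and $b\notin G_v$. Either $b\in B_v$ and $\operatorname{ht}_v(b)=0$, or $b\notin B_v$ and $|a-b|\ge R_{k+1}/2$. In both cases $\operatorname{ht}_v(a)\le|a-b|$.

So $a$, and likewise $b$, is joined to $\Lambda_w$ by a path of length at most $40|a-b|$. The two endpoints on $\Lambda_w$ are at most $81|a-b|$ apart. The sets $\Lambda_w$ are quasiconvex with a common constant, and (S3) follows. ∎

## 5. COMPLEXITY OF THE RELATIVE AUBIN CRITERION

For a scaffold $\Gamma$, each $C_\alpha\times[0,1]$ is a trap in $\Gamma\times[0,1]$. We deform this cylinder so that the trap with index $\alpha$ survives precisely when a given tree has no infinite branch. The main task is to show that the criterion holds once all these traps have been destroyed.

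### 5.1. Coding by Twists.

**Lemma 5.1** (Coding). *Let $P\subset2^{\mathbb N}$ be $\Pi^1_2$. There are smooth $k$-Lipschitz functions $h_k^{z,\alpha}:\mathbb R\to[0,1]$, depending only on the first $k$ digits of $z,\alpha\in2^{\mathbb N}$, with the following properties.*

(i) *If $z\notin P$, then for a dense set of $\alpha$ we have $h_k^{z,\alpha}(s)\to0$ for every $s$.*

(ii) *If $z\in P$, then for every $\alpha$ and every $j\ge1$, each closed interval of length $1/j$ contains a point $s$ with $h_k^{z,\alpha}(s)\ge2^{-j}$ for infinitely many $k$.*

*Proof.* Write $P=\{z:(z,\alpha)\in D\text{ for all }\alpha\}$ with $D$ analytic. Intersect $D$ with its countably many images under flips of finitely many digits of $\alpha$. This preserves analyticity and does not change $P$, so we may assume that $D$ is invariant under such flips. Let $\mathcal T(z,\alpha)$ be the trees given by Theorem 2.2(iii).

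Starting with $J_\emptyset=[\frac14,\frac34]$, choose nondegenerate compact intervals $J_\sigma$ and smooth functions $\psi_\sigma:[0,1]\to[0,1]$ for nonempty $\sigma\in\mathbb N^{<\mathbb N}$. We require that $\psi_\sigma=1$ on $J_\sigma$. For every $\sigma$, we also require the functions indexed by its one-step extensions to have pairwise disjoint supports inside $J_\sigma$. Extend all these functions with period $1$.

Enumerate the nonempty sequences as $\sigma_1,\sigma_2,\dots$. Choose $k_1<k_2<\cdots$ with $k_m\ge\max\{|\sigma_m|,\,2\sup|\psi_{\sigma_m}'|\}$. Define

$$h_{k_m}^{z,\alpha}(s)=\sum_{j=1}^m2^{-j}\psi_{\sigma_m}(js)\qquad\text{if }\sigma_m\in\mathcal T(z,\alpha),$$

and put $h_k^{z,\alpha}=0$ in all other cases. The required bounds and the dependence on digits are immediate.

If $z\notin P$, then $\mathcal T(z,\alpha)$ has no infinite branch for a dense set of $\alpha$. For fixed $s$ and $j$, the sequences $\sigma$ with $\psi_\sigma(js)>0$ form a chain. Only finitely many of them can belong to such a tree. So the $j$th summand vanishes for large $m$, and (i) follows.

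If $z\in P$, then each $\mathcal T(z,\alpha)$ has an infinite branch. The intervals along it have a common point $s_*$. Every point $(s_*+i)/j$, $i\in\mathbb Z$, has the property required in (ii). ∎

Given a ball system, choose unit vectors $\xi_w\perp\nu_w$. Let $\operatorname{Rot}_w$ be the rotation in the plane of $\xi_w$ and $\nu_w$ that turns $\xi_w$ towards $\nu_w$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$, $\chi(\frac12)=1$ and $|\chi'|\le3$.

Suppose that each node $w$ of level $k$ is given a smooth $k$-Lipschitz function $h_w:\mathbb R\to[0,2\pi]$. On $A_w\times\mathbb R$, let $\Psi$ be the twist about $c_w$ with rotation $\operatorname{Rot}_w$ and angle

$$\varphi_w(t,s)=h_w(s)\,\chi\big(\varepsilon_k\log(R_k/t)\big).\tag{5.1}$$

Let $\Psi$ be the identity on the rest of $\mathbb R^{d+1}$. In particular, $\Psi$ fixes every point of $C\times\mathbb R$.

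**Lemma 5.2** (Effect of Twisting). *The map $\Psi$ is a $(1+20\varepsilon_1)$-bi-Lipschitz homeomorphism and is a local diffeomorphism off $C\times\mathbb R$. Let $p=(x,s)\in C\times[0,1]$, and let $(w_k)$ be the branch of $x$.*

(i) *The bi-Lipschitz constant of $\Psi$ on $B(p,r)$ tends to $1$ as $r\downarrow0$.*

(ii) *If $h_{w_k}(s)\to0$, then $\Psi(p')=p'+o(|p'-p|)$ as $p'\to p$.*

(iii) *Suppose that $\Gamma$ satisfies (S1), and that $h_{w_k}(s)\ge\eta>0$ infinitely often. Then there are orthonormal vectors $\xi,\nu$ such that $(u,0)\in T_{\Psi(\Gamma\times[0,1])}(p)$ for all $u\in\nu^\perp$ and for $u=\pm((\cos\eta)\xi+(\sin\eta)\nu)$.*

*Proof.* At level $k$ we have

$$t(|\partial_t\varphi_w|+|\partial_s\varphi_w|)\le6\pi\varepsilon_k+kR_k\le20\varepsilon_k.$$

The annuli are disjoint. So any finitely many twists of levels at least $k$ combine to a $(1+20\varepsilon_k)$-bi-Lipschitz diffeomorphism. Passing to the limit in these maps and their inverses gives the same bound for all twists of these levels together. Near $p$ only high levels occur, and near a point off $C\times\mathbb R$ only finitely many twists occur. This proves the first assertion and (i).

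For (ii), it suffices to consider $p'=(x',s')$ with $x'$ in some annulus $A_w$. Its level $k$ tends to infinity as $p'\to p$. If $w=w_k$, then $|x'-c_w|\le2|x'-x|$, and

$$|\Psi(p')-p'|\le h_w(s')|x'-c_w|\le2h_w(s)|x'-x|+kR_k|s'-s|.$$

If $w\ne w_k$, then $|\Psi(p')-p'|\le2R_k$, while $|x'-x|\ge(\theta_k^{-2}-2)R_k$. In both cases the displacement is $o(|p'-p|)$.

For (iii), pass to a subsequence with $h_{w_k}(s)\ge\eta$ and $(\xi_{w_k},\nu_{w_k})\to(\xi,\nu)$. Given $\varphi\in[0,\eta]$, the angle (5.1) equals $\varphi$ at some radius $\rho_k\in[\theta_kR_k,R_k]$. For unit vectors $u_k\perp\nu_{w_k}$, the points

$$\big(c_{w_k}+\rho_k\operatorname{Rot}_{w_k}(\varphi)u_k,\ s\big)$$

lie in $\Psi(\Gamma\times[0,1])$. Since $|x-c_{w_k}|\le\theta_k\rho_k$, every limit of $(\operatorname{Rot}_{w_k}(\varphi)u_k,0)$ is tangent at $p$. Take $\varphi=0$ and $\varphi=\eta$. ∎

### 5.2. The Dichotomy.

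**Theorem 5.1** (Dichotomy). *Let $n\ge3$, let $\varepsilon\in(0,1)$, and let $P\subset2^{\mathbb N}$ be $\Pi^1_2$. There is a continuous map $z\mapsto\Omega_z$ from $2^{\mathbb N}$ to $\mathcal K(\mathbb R^n)$, whose values are quasiconvex and contain $0$, such that:*

(i) *if $z\in P$, then $\Omega_z\in\mathcal A_n$;*

(ii) *if $z\notin P$, then some $S:\Omega_z\rightrightarrows\mathbb R$ with compact graph and nonempty values has all relative inner norms equal to zero, while $\operatorname{lip}_{\Omega_z}S(0;0)=\infty$.*

*For $n\ge4$, one can arrange that every $\Omega_z$ is an $\varepsilon$-cube and that $\Omega_z\in\mathcal E_n$ for $z\in P$.*

*Proof.* Enlarging the ambient space does not affect the criterion, and bi-Lipschitz homeomorphisms extend by the identity in the new coordinates. So we may assume $n=d+1$ with $d\in\{2,3\}$. Take the scaffold $\Gamma$ of Proposition 4.2 if $d=2$, and that of Proposition 4.1 if $d=3$. Translate it so that $0\in C$.

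For $w$ of level $k$, put $h_w=h_k^{z,\alpha}$, where $\alpha$ begins with the colors on the path to $w$. Let $\Psi_z$ be the resulting homeomorphism, and set

$$\Omega_z=\Psi_z(\Gamma\times[0,1]),\qquad Z=C\times[0,1].$$

If $z$ and $z'$ agree in their first $k$ digits, then $|\Psi_z-\Psi_{z'}|\le2R_{k+1}$. So $z\mapsto\Omega_z$ is continuous. For $d=3$, each $\Omega_z$ is an $\varepsilon$-cube, because $(1+2\varepsilon_1)(1+20\varepsilon_1)\le1+\varepsilon$.

Fix $z$, and write $\Omega=\Omega_z$ and $N=\Omega\setminus Z$. The set $N$ is dense in $\Omega$ and consists of ordinary points, which are smooth when $d=3$. Taking a product with an interval preserves a quasiconvexity constant, so $N$ is quasiconvex. By the Arzelà–Ascoli theorem, so is $\Omega$.

**Proof of (ii).** Let $\alpha$ be as in Lemma 5.1(i). For $p=(x,s)\in C_\alpha\times[0,1]$, Lemma 5.2(ii) and (S2) give

$$T_\Omega(p)=T_\Gamma(x)\times T_{[0,1]}(s)=T_{C_\alpha\times[0,1]}(p).$$

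Since $N$ is dense, $C_\alpha\times[0,1]$ is a trap that equals its edge. These $\alpha$ are dense in $2^{\mathbb N}$, so the union of these traps is dense in $Z$. Lemma 3.1 therefore applies at $0\in Z$.

**Proof of (i).** Let $z\in P$. We prove $(\mathrm L_\lambda)$ at every point of $\Omega$, for some $\lambda$ if $d=2$ and for every $\lambda>1$ if $d=3$. By Lemma 3.2, this suffices. Lemma 3.3 covers the points of $N$.

Let $\bar p\in Z$, and let $U\ni\bar p$ be open. Choose a neighborhood $V=O\times J\subset U$ of $\bar p$, where $O$ is an open ball and $J$ is a bounded open interval. Take it so small that all $a,b\in N\cap V$ are joined in $N\cap U$ by curves of length at most $\lambda|a-b|$. Quasiconvexity allows this for some $\lambda$. For $d=3$, flatness and Lemma 5.2(i) allow any $\lambda>1$.

Let $f$ be $1$-admissible on $\Omega\cap U$. By Lemma 3.3, its restriction to $N\cap V$ is $\lambda$-Lipschitz. Let $F$ be the $\lambda$-Lipschitz extension of this restriction to $\Omega\cap V$. Define

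$$g=f-F\ \text{ on }\Omega\cap V,\qquad g=0\ \text{ on }V\setminus\Omega.$$

Since $N$ is dense and $f$ is lower semicontinuous, $g\le0$. The function $g$ is bounded and lower semicontinuous on $V$, and it vanishes off $Z$. Its restriction to $\Omega\cap V$ is $L$-admissible, where $L=1+\lambda$. We must show that $g=0$.

*Step 1: if $g(p)<0$, then $T_\Omega(p)=T_Z(p)$.* Along a witness for any $u\in T_\Omega(p)$, the values of $g$ are eventually negative. So the witness eventually lies in $Z$.

*Step 2: for each $x\in O$, the function $g(x,\cdot)$ is $L$-Lipschitz on $J\cap[0,1]$.* Let $I'\subset J\cap[0,1]$ be a closed interval with endpoints $s'$ and $s''$, in either order. Let $B'\subset O$ be a closed ball centered at $x$, and let $L'>L$. Choose $(x_m,s_m)$ minimizing

$$g(y,s)+m|y-x|^2+L'|s-s''|\qquad\text{over }(y,s)\in B'\times I'.$$

Since $g$ is bounded, $x_m\to x$. Suppose that $x_m\in\operatorname{int}B'$ and $s_m\ne s''$, and put $u=(0,\operatorname{sgn}(s''-s_m))$.

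If $g(x_m,s_m)=0$, then moving in the direction $u$ lowers the objective, because $g\le0$. If $g(x_m,s_m)<0$, then the point lies in $Z$, so $u$ is tangent to $\Omega$ there. A witness for $u$ eventually lies in $B'\times I'$ and changes the objective by at most $(L-L'+o(1))t_i<0$. Both cases contradict minimality.

Thus $s_m=s''$ for large $m$, and $g(x_m,s'')\le g(x,s')+L'|s'-s''|$. Letting $m\to\infty$ and then $L'\downarrow L$ proves the claim.

*Step 3: if $g\ne0$, then $g$ is negative at a point where $T_C$ lies almost in a half-space.* Suppose that $g(x_0,s_0)=-3\delta<0$. Choose $j$ so large that $L/j<\delta$ and $J\cap[0,1]$ contains a closed interval $I\ni s_0$ of length $1/j$. Put $\eta=2^{-j}$, and choose $\mu\in(0,1)$ with

$$\sqrt{1-\mu^2}\,\sin\eta>2\mu.\tag{5.2}$$

Take $\rho>0$ with $B(x_0,2\rho)\subset O$, and take $M\ge L/\mu$ with $M\rho>\sup|g|$. Since $C$ has empty interior, there is a point $q\notin C$ with $|q-x_0|<\min\{\rho,\delta/M\}$.

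Let $x$ minimize $g(\cdot,s_0)+M|\cdot-q|$ on $B(x_0,2\rho)$. The minimum is less than $-2\delta$, whereas the objective is positive on the boundary sphere. So $x$ is interior and $g(x,s_0)<-2\delta$. In particular $x\in C$, and we may put $e=(q-x)/|q-x|$.

Let $u\in T_C(x)$. Then $(u,0)\in T_\Omega(x,s_0)$. A witness $(x_i,s_i)$ for this vector has $s_i\in[0,1]$ and $s_i-s_0=o(t_i)$. By Step 2,

$$g(x_i,s_0)\le g(x,s_0)+L|u|t_i+o(t_i).$$

Also $|x_i-q|=|x-q|-t_i\langle u,e\rangle+o(t_i)$. Minimality of $x$ gives $M\langle u,e\rangle\le L|u|$. Therefore

$$\langle u,e\rangle\le\mu|u|\qquad\text{for all }u\in T_C(x).\tag{5.3}$$

*Step 4: contradiction.* Apply Lemma 5.1(ii) to the color sequence of $x$. It gives $s\in I$ such that $h_{w_k}(s)\ge\eta$ infinitely often along the branch of $x$. By Step 2, $g(x,s)<-\delta$. Step 1 and Lemma 5.2(iii) now show that $T_C(x)$ contains $\nu^\perp$ and $\pm v$, where $\xi,\nu$ are orthonormal and $v=(\cos\eta)\xi+(\sin\eta)\nu$.

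By (5.3), the projection of $e$ onto $\nu^\perp$ has norm at most $\mu$. Hence $|\langle\xi,e\rangle|\le\mu$ and $|\langle\nu,e\rangle|\ge\sqrt{1-\mu^2}$. By (5.2),

$$|\langle v,e\rangle|\ge\sqrt{1-\mu^2}\,\sin\eta-\mu>\mu.$$

This contradicts (5.3) for one of $\pm v$. So $g=0$, and $f=F$ is $\lambda$-Lipschitz on $\Omega\cap V$. ∎

### 5.3. Completeness.

**Theorem 5.2** (Complexity of the Demarcation Problem).

(i) *For $n\ge3$, the families $\mathcal A_n$ and $\mathcal A_n^0$ are $\Pi^1_2$-complete. For $n\ge4$, so is $\mathcal E_n$. In particular, none of them is $\Sigma^1_2$.*

(ii) *Let $n\ge4$ and $\varepsilon\in(0,1)$. If a $\Sigma^1_2$ family $\mathcal D\subset\mathcal K(\mathbb R^n)$ contains all $\varepsilon$-cubes in $\mathcal E_n$, then it also contains an $\varepsilon$-cube carrying a mapping as in Theorem 5.1(ii).*

*Proof.* Intersecting the graph with a small closed ball about $\bar p=(\bar x,\bar y)$ changes neither $c_\Omega S(\bar x;\bar y)$ nor $\operatorname{lip}_\Omega S(\bar x;\bar y)$. So it suffices to consider compact graphs $G\subset\Omega\times\mathbb R^m$ with $\bar p\in G$.

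For $a\in(0,\infty]$, the inequality $c_\Omega S(\bar x;\bar y)<a$ means that there are positive rationals $c<a$ and $r$ with the following property. For all $(x,y)\in G\cap B(\bar p,r)$ and all $|u|\le1$,

$$\liminf_{t\downarrow0}\frac{d(x+tu,\Omega)}t=0\ \Longrightarrow\ \liminf_{t\downarrow0}\ \min_{|v|\le c}\frac{d((x+tu,y+tv),G)}t=0.$$

Both lower limits are Borel functions of all the variables, since $t$ may be restricted to the rationals. So the inequality is a $\Pi^1_1$ condition on $(\Omega,G,\bar p)$.

Similarly, $\operatorname{lip}_\Omega S(\bar x;\bar y)<a$ means that there are positive rationals $l<a$ and $r$ such that $G$ meets $\{x\}\times B(y,l|x-x'|)$ whenever $(x',y)\in G\cap B(\bar p,r)$ and $x\in\Omega\cap B(\bar x,r)$. This condition is also $\Pi^1_1$.

An implication between two $\Pi^1_1$ conditions is $\Pi^1_2$. It remains $\Pi^1_2$ after universal quantification over $m$, $G$ and $\bar p$. Taking $a=\infty$ shows that $\mathcal A_n$ is $\Pi^1_2$, and restricting to $\bar x=0$ does the same for $\mathcal A_n^0$. Taking all rational $a$ and using Theorem 2.1 handles $\mathcal E_n$.

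By Theorem 5.1, every $\Pi^1_2$ set $P\subset2^{\mathbb N}$ is a continuous preimage of each of these families. This proves (i).

If (ii) failed, we would have $P=\{z:\Omega_z\in\mathcal D\}$. Every $\Pi^1_2$ subset of $2^{\mathbb N}$ would then be $\Sigma^1_2$, contrary to Theorem 2.2(ii). ∎

**Theorem 5.3** (The Plane). *For every $\varepsilon\in(0,1)$, no analytic family agrees with $\mathcal A_2$ on the $(1+\varepsilon)$-bi-Lipschitz images of a segment. In particular, $\mathcal A_2$ is not analytic.*

*Proof.* Let $\Gamma=[-1,1]\times\{0\}$. Take a ball system in the open unit disc, indexed by binary words, with centers on $\Gamma$ and $\nu_w=e_2$. Given a tree $\mathcal T$ on $\mathbb N$, put $h_w\equiv2\pi$ if $w=0^{i_1}1\cdots0^{i_m}1$ for some $(i_1,\dots,i_m)\in\mathcal T$. Put $h_w\equiv0$ otherwise. The map $\Psi$ does not depend on $s$, so it defines a planar arc $\Psi(\Gamma)$. This arc depends continuously on $\mathcal T$.

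Off $C$, the one-sided tangent cones at interior points of the arc are opposite rays. By Lemma 5.2(ii), the same holds at $x\in C$ if only finitely many nodes on its branch have $h_w=2\pi$. If infinitely many do, the proof of Lemma 5.2(iii) applies to each half of $\Gamma$ with every angle in $[0,2\pi]$. Both cones then equal $\mathbb R^2$.

A point of the last kind exists exactly when $\mathcal T$ has an infinite branch. By Theorem 3.1, $\Psi(\Gamma)\in\mathcal A_2$ exactly when $\mathcal T$ has none. Now apply Theorem 2.2(iv). ∎

**Remark 5.1.** These theorems concern the graphical derivative. They cannot be transferred to the projectional coderivative by the norm equality in [1, Theorem 3.3], because that equality needs an additional assumption on $\Omega$. For example, let $\Omega=\{x\in\mathbb R^2:\min(x_1,x_2)\le0\}$ and $S\equiv\{0\}$. All inner norms vanish. However, $e_1$ is both a tangent vector and a limiting normal to $\Omega$ at $0$, so the projectional coderivative there has infinite outer norm.

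## 6. GLOBAL AUBIN CRITERION

Shi and Chao also prove a mean value inequality for set-valued mappings on convex sets [1, Theorem 6.1]. We say that a compact set $\Omega$ *supports the mean value inequality with constant $\lambda$* if

$$d_H(S(a),S(b))\le\lambda M_S|a-b|,\qquad M_S:=\sup_{(x,y)\in\operatorname{gph}S}\big|DS|_\Omega(x;y)\big|^-_{T_\Omega(x)},\tag{6.1}$$

for all distinct $a,b\in\Omega$ and all $S:\Omega\rightrightarrows\mathbb R^m$ with compact graph and nonempty values.

**Theorem 6.1** (Range of the Mean Value Inequality). *Let $n\ge4$. The $\varepsilon$-cubes $\Omega_z$ constructed in Theorem 5.1 support (6.1) with $\lambda=(1+\varepsilon)^2$ if $z\in P$, and with no constant if $z\notin P$. Consequently, the family of compact subsets of $\mathbb R^n$ that support (6.1) with some constant is not $\Sigma^1_2$.*

*Proof.* Let $z\in P$, let $M_S<M<\infty$, and let $y_0\in S(a)$. As in Lemma 3.2, the function $f=d(y_0,S(\cdot))$ is $M$-admissible on $\Omega_z$. By the proof of Theorem 5.1, it is locally $\lambda'M$-Lipschitz for every $\lambda'>1$. The image of a segment in the cube joins $a$ to $b$ in $\Omega_z$ and has length at most $(1+\varepsilon)^2|a-b|$. Hence $f(b)\le(1+\varepsilon)^2M|a-b|$. Take the supremum over $y_0$, exchange $a$ and $b$, and let $M\downarrow M_S$.

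If $z\notin P$, the mapping in Theorem 5.1(ii) has $M_S=0$ and is not constant. The last assertion follows from Theorem 2.2(ii). ∎

## 7. CONCLUSIONS

For compact sets in dimension at least three, validity of the relative Aubin criterion is as complex in the projective hierarchy as its definition permits. Every $\Sigma^1_2$ sufficient condition therefore misses sets on which the criterion holds, and every $\Sigma^1_2$ necessary condition admits sets on which it fails. From dimension four on, both effects occur arbitrarily close to a three-dimensional cube in the bi-Lipschitz sense. A simpler characterization must restrict the sets or the mappings, as Theorem 3.1 does for bi-Lipschitz arcs. The exact complexity in the plane, and among two-dimensional bi-Lipschitz surfaces, is left open.
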